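\documentclass[11pt]{article}
\usepackage{a4wide,latexsym,amsmath,amssymb}

\title{Doubly Exponential Sensitivity of Methods for First-Order Points\\
in $L^r$ when $p+\beta<\max[r,2]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\inbox}[1]{\par\medskip\noindent\framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newcommand{\llem}[2]{\inbox{\begin{lemma}\label{#1}\rm #2\end{lemma}}}
\newcommand{\lthm}[2]{\inbox{\begin{theorem}\label{#1}\rm #2\end{theorem}}}
\newcommand{\algo}[3]{\refstepcounter{algo}\label{#1}\inbox{\medskip{\bf Algorithm \thealgo: #2}#3}}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
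\newcommand{\calA}{{\cal A}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calO}{{\cal O}}
\newcommand{\calR}{{\cal R}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calW}{{\cal W}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\nc}[1]{\|#1\|_{C^\nu}}
\newcommand{\sgn}{\mathop{\rm sgn}}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a nonconvex functional must be specified for a minimization
method to return nearly the same $\epsilon$-approximate first-order point. The
functionals are bounded below and have bounded derivatives of orders $1$ to $p$,
the last one being $\beta$-H\"older continuous. The methods may be randomized and
may use any number of evaluations, provided it is bounded over the class. In an
infinite-dimensional space $L^r$ with $1<r<\infty$ and $p+\beta<\max[r,2]$, we
show that the largest perturbation such a method can tolerate in the worst case is
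\[
\exp\Big(-\exp\Big(\Theta\big(\epsilon^{-\frac{p+\beta}{p+\beta-1}}\big)\Big)\Big).
\]
A regularization method attains this with
$\calO(\epsilon^{-\frac{p+\beta}{p+\beta-1}})$ evaluations. If $p+\beta<2$, the
impossibility result holds in every infinite-dimensional Banach space. In
infinite-dimensional $L^1$ and $L^\infty$, no positive tolerance is achievable for
small $\epsilon$. In contrast, a singly exponential tolerance is achievable if
$1<r\le 2\le p+\beta$, and for all $1<r<\infty$ if the functional is known entirely.
\end{abstract}

\section{Introduction}

Regularization methods using $p$ derivatives, the last one being $\beta$-H\"older
continuous, find a point where the gradient has norm at most $\epsilon$ in
$\calO(\epsilon^{-\frac{p+\beta}{p+\beta-1}})$ evaluations (see \cite{BGMST17} for
$\beta=1$). Gratton, Jerad and Toint \cite{GJT21} proved that this remains true in
uniformly $q$ smooth Banach spaces such as $L^r$, $1<r<\infty$, and Gratton and
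Toint \cite{GT21} obtained the bound for $\beta=1$ and nonsmooth norms on $\R^n$.
The geometry of the space thus leaves no trace in the order of these bounds.

The stated motivation of \cite{GJT21} is mesh independence: a method applied to
finer and finer discretizations should behave coherently in the limit. A uniform
bound on the number of evaluations is one part of this requirement. In the
classical theory for Newton's method \cite{ABPR86}, there is a second part, namely
that the points computed for the approximate problem are close to those computed
for the exact one. That theory is local and assumes a nondegenerate solution. Our
purpose is to study the second part in the global nonconvex setting of
\cite{GJT21}. We look for the largest $\delta$ such that some method, with a number
of evaluations independent of the dimension, returns nearby points whenever two
functionals differ by at most $\delta$.

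Related questions have been considered in Euclidean spaces. Ahn et al.\
\cite{AJJKNS22} give tight polynomial bounds on the reproducibility of convex
optimization, and mention the nonconvex case as an extension. The stability of
particular gradient methods is analyzed in \cite{HRS16,AK21}, and the comparison of
two runs sharing their random seed appears in \cite{ILPS22,KY23}. With Lipschitz
gradients in a Hilbert space, a gradient step multiplies errors by at most a
constant. One might therefore expect that a number of correct digits proportional
to the number of iterations is always enough. We show that, in much of the setting
of \cite{GJT21}, every method needs \emph{exponentially many digits}.

\medskip\noindent
{\bf Contributions.} Let $\nu=p+\beta$ and $N_\epsilon=\epsilon^{-\nu/(\nu-1)}$.
Section~\ref{s:ar} defines a normalized class of functionals and the best
tolerance $\delta_*(\epsilon)$ achievable on this class by randomized methods with
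a bounded number of evaluations. The following statements concern
infinite-dimensional spaces and small $\epsilon$.
\begin{itemize}
\item In $L^r$ with $1<r<\infty$ and $\nu<\max[r,2]$, we prove that
  \[
  \log\log\big(1/\delta_*(\epsilon)\big)=\Theta(N_\epsilon).
  \]
  The upper bound is attained with $\calO(N_\epsilon)$ evaluations. The lower bound
  holds however large the bound on the number of evaluations is.
\item If $\nu<2$, the lower bound holds in every Banach space, Hilbert spaces
  included. In $L^1$, $L^\infty$ and $C[0,1]$, we have $\delta_*(\epsilon)=0$ for
  every $\nu$.
\item For $1<r<\infty$, polynomially many digits suffice if the whole functional is
  available. The second exponential is therefore caused by access through
  evaluations. It also disappears if $1<r\le2\le\nu$.
\end{itemize}
For $p=1$, this decides in every $L^r$ whether polynomially many digits suffice:
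they do exactly when $\beta=1$ and $1<r\le2$. For $p\ge2$, the range $2<r\le\nu$
remains open.

\medskip\noindent
{\bf Outline.} Section~\ref{s:gd} presents a stable variant of H\"older gradient
descent. Section~\ref{s:ar} uses it to compute the steps of a regularization
method and derives the positive results. Section~\ref{s:low} proves the lower
bound, and Section~\ref{s:disc} discusses the scope of the results.

\medskip\noindent
{\bf Notation.} All spaces are real. We write $\|\cdot\|$ for the norm of a Banach
space $\calV$, of its dual $\calV'$ and of multilinear forms on $\calV$, and
$|\cdot|$ for Hilbert and Euclidean norms. The closed ball of $\calV$ with center
$0$ and radius $\rho$ is $\calB_\rho$. We set $r'=r/(r-1)$ and $a_+=\max[a,0]$.
Throughout, $p\ge1$ is an integer, $\beta\in(0,1]$, $[f]_\nu$ is the
$\beta$-H\"older constant of the Fr\'echet derivative $\nabla^pf$, and
\[
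\nc{f}\eqdef\max\Big[\max_{0\le j\le p}\,\sup_x\|\nabla^jf(x)\|,\;[f]_\nu\Big].
\]
The letters $c$ and $C$ denote positive constants which may change from line to
line and depend only on $p$, $\beta$ and $r$ (on $b$ and $r$ in Section~\ref{s:gd}).

\section{A stable H\"older gradient descent}\label{s:gd}

Let $\calV=L^r$ with $1<r<\infty$, and let $b\in(0,1]$. In this section, we
minimize a functional $\phi$ which is known entirely, as is the case for a
regularized Taylor model.

\medskip\noindent
{\bf AS.1} $\phi$ is continuously differentiable and
$\{s\mid\phi(s)\le\phi(0)\}\subseteq\calB_1$. Moreover, $\|\nabla\phi(s)\|\le1$ and
$\|\nabla\phi(s)-\nabla\phi(s')\|\le\|s-s'\|^b$ for all $s,s'\in\calB_2$.

\medskip
A steepest-descent step is in general only a H\"older function of the current
point, and the exponent deteriorates when steps are composed. To avoid this, we
transport the iteration to $L^2$ and replace it there by a Lipschitz map. That
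uniformly continuous maps between Hilbert spaces have Lipschitz approximations is
classical \cite[Chapter~2]{BL00}. We need an approximation which depends stably on
the map, and use a formula in the spirit of \cite{LL86,ALM21}.

\llem{l:reg}{Let $B$ be the closed unit ball of a Hilbert space $\cal H$, and let
$0<\xi\le1\le A$ and $L>0$. With every map $\Gamma:B\to\cal H$ such that
\begin{equation}\label{almostlip}
|\Gamma(x)|\le A\quad\mbox{and}\quad|\Gamma(x)-\Gamma(z)|^2\le L^2|x-z|^2+\xi^2
\qquad(x,z\in B),
\end{equation}
one can associate an $L$-Lipschitz map $\calR\Gamma:B\to\cal H$ in such a way that
\[
\sup_B|\calR\Gamma-\Gamma|\le\xi\quad\mbox{and}\quad
\sup_B|\calR\Gamma-\calR\tilde\Gamma|^2\le6A\sup_B|\Gamma-\tilde\Gamma|
\]
for any two such maps $\Gamma$ and $\tilde\Gamma$.}

\begin{proof}
For $x\in B$ and $v,w\in\cal H$, let
\[
\Theta_x(v,w)=2L^2|v-x|^2+\sup_{z\in B}\big[|w-\Gamma(z)|^2-L^2|v-z|^2\big].
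\]
This is the sum of $L^2|v|^2+|w|^2$ and a continuous convex function. It therefore
has a unique minimizer $(v_x,w_x)$, and
\begin{equation}\label{strong}
\Theta_x(v,w)\ge\Theta_x(v_x,w_x)+L^2|v-v_x|^2+|w-w_x|^2 .
\end{equation}
Define $\calR\Gamma(x)=w_x$. Choosing $z=x$ in the supremum and then using
\eqref{almostlip}, we obtain
\[
|w_x-\Gamma(x)|^2\le\Theta_x(v_x,w_x)\le\Theta_x(x,\Gamma(x))\le\xi^2 .
\]
Now add the inequalities \eqref{strong} for two points $x$ and $y$, each evaluated
at the other minimizer. This gives
\[
L^2|v_x-v_y|^2+|w_x-w_y|^2\le2L^2\langle v_x-v_y,x-y\rangle
\le L^2|v_x-v_y|^2+L^2|x-y|^2,
\]
so that $\calR\Gamma$ is $L$-Lipschitz. Finally, $|w_x|\le2A$, and the functions
$\Theta_x$ built from $\Gamma$ and $\tilde\Gamma$ differ by at most
$6A\sup_B|\Gamma-\tilde\Gamma|$ when $|w|\le2A$. Adding \eqref{strong} for these
two functions yields the last inequality.
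\end{proof}

Consider the Mazur maps $M(s)=|s|^{r/2}\sgn s$ from $L^r$ onto $L^2$ and
$J(g)=|g|^{r'-1}\sgn g$ from $L^{r'}$ onto $L^r$, both defined pointwise. They map
unit balls onto unit balls, and $\langle g,J(g)\rangle=\|g\|^{r'}$. There is an
$\alpha\in(0,1]$, depending only on $r$, such that $M$, $M^{-1}$ and $J$ are
$\alpha$-H\"older on bounded sets \cite[Section~9.1]{BL00}. Given an accuracy
$\eta\in(0,\frac12]$, we set
\[
\lambda=(\eta/2)^{r'},\quad\gamma=(\lambda/8)^{1/b},\quad
G_\phi(s)=s-\gamma J(\nabla\phi(s)),\quad\Gamma_\phi=M\circ G_\phi\circ M^{-1}.
\]
On the unit ball of $L^2$, the map $\Gamma_\phi$ is bounded by $A=2^{r/2}$ and is
$\alpha^3b$-H\"older with constant $C$. For any $\xi\in(0,1]$, it thus satisfies
\eqref{almostlip} with $L=C\xi^{-1/(\alpha^3b)}$. We take
$\xi=c(\gamma\lambda)^{1/\alpha}$, with $c$ so small that
\begin{equation}\label{inexact}
\|M^{-1}(\calR\Gamma_\phi(M(s)))-G_\phi(s)\|\le\tfrac14\gamma\lambda
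\qquad(s\in\calB_1).
\end{equation}
None of these parameters depends on $\phi$, and $L\le\eta^{-C}$.

\algo{a:gd}{Stabilized H\"older gradient descent}{
\begin{description}
\item[Step 0: Initialization.] Draw $\tau$ uniformly in $[\frac12,1]$. Set $s_0=0$
and $k=0$.
\item[Step 1: Termination test.] If $\|\nabla\phi(s_k)\|\le\tau\eta$, return
$s(\phi)=s_k$.
\item[Step 2: Next iterate.] Set $s_{k+1}=M^{-1}(\calR\Gamma_\phi(M(s_k)))$, replace
$k$ by $k+1$ and go to Step~1.
\end{description}}

Random thresholds are a standard device (see \cite{ILPS22}). We use them through
the observation that, for real numbers $a_k$ and $\tilde a_k$ not depending on
$\tau$,
\begin{equation}\label{threshold}
\Pr\big[\mbox{the tests $a_k\le\tau\eta$ and $\tilde a_k\le\tau\eta$ disagree for
some $k\le n$}\big]\le\frac2\eta\sum_{k=0}^n|a_k-\tilde a_k| .
\end{equation}

\lthm{t:gd}{Under {\bf AS.1}, Algorithm~\ref{a:gd} terminates with
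$\phi(s(\phi))\le\phi(0)$ and $\|\nabla\phi(s(\phi))\|\le\eta$. If $\tilde\phi$ also
satisfies {\bf AS.1} and both runs use the same $\tau$, then
\[
\E\|s(\phi)-s(\tilde\phi)\|\le\exp(\eta^{-C})\,D^{a},
\]
where $D=\sup_{\calB_1}\|\nabla\phi-\nabla\tilde\phi\|$ and $a=\frac12\alpha^3b$.}

\begin{proof}
Suppose that $\phi(s_k)\le\phi(0)$ and $\|\nabla\phi(s_k)\|>\eta/2$. By
\eqref{inexact}, $\|s_{k+1}-s_k\|\le2\gamma\le1$, and {\bf AS.1} gives
\[
\phi(s_{k+1})\le\phi(s_k)-\gamma\lambda+\tfrac14\gamma\lambda+(2\gamma)^{1+b}
\le\phi(s_k)-\tfrac14\gamma\lambda .
\]
The iterates thus remain in $\calB_1$, where $\phi\ge\phi(0)-1$. A gradient of norm
at most $\eta/2$ is therefore met within $4/(\gamma\lambda)\le\eta^{-C}$ iterations,
which proves the first statement.

Generate both sequences, ignoring Step~1, up to the first index $n$ at which one
of the two gradients has norm at most $\eta/2$. We have
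$\sup|\Gamma_\phi-\Gamma_{\tilde\phi}|\le CD^{\alpha^2}$, so Lemma~\ref{l:reg} yields
\[
|M(s_{k+1})-M(\tilde s_{k+1})|\le L\,|M(s_k)-M(\tilde s_k)|+CD^{\alpha^2/2}
\qquad(k<n).
\]
Since $n$ and $L$ are at most $\eta^{-C}$ and $D\le2$, both $\|s_k-\tilde s_k\|$ and
$\|\nabla\phi(s_k)-\nabla\tilde\phi(\tilde s_k)\|$ are at most $\exp(\eta^{-C})D^a$
for $k\le n$. The two runs stop at the same index, except on the event in
\eqref{threshold}. On that event, their outputs differ by at most $2$. The bound
follows.
\end{proof}

The important feature of this result is that the exponent $a$ does not depend on
$\eta$.

\section{A stable regularization algorithm}\label{s:ar}

\subsection{Methods and their tolerance}

For a Banach space $\calV$, let $\calF$ be the class of functionals
$f:\calV\to\R$ satisfying the following assumptions.

\medskip\noindent
{\bf AS.2} $f$ is $p$ times Fr\'echet differentiable, $[f]_\nu\le1$, and
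$\|\nabla^jf(x)\|\le1$ for all $x\in\calV$ and $1\le j\le p$.

\smallskip\noindent
{\bf AS.3} $f(0)-\inf f\le1$.

\medskip
A \emph{method} $\calA$ draws a random seed, evaluates $f,\nabla f,\ldots,\nabla^pf$
at $Q$ successive points and returns a point $\calA(f)$. Each of these $Q+1$ points
is an arbitrary function of the seed and of the previous answers, measurable in the
seed for each $f$. The integer $Q$ may be as large as desired, but does not depend
on $f$. We speak of an \emph{$\epsilon$-method} if, for every $f\in\calF$,
$\|\nabla f(\calA(f))\|\le\epsilon$ with probability at least $\frac23$. The method
\emph{tolerates} $\delta$ if
\begin{equation}\label{tolerates}
\E\|\calA(f)-\calA(\tilde f)\|\le1\quad\mbox{for all $f,\tilde f\in\calF$ such that }
\nc{f-\tilde f}\le\delta,
\end{equation}
where both runs use the same seed. This is a weak demand: the perturbation must be
small everywhere together with its derivatives, and the outputs need only be within
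unit distance on average. We denote by $\delta_*(\epsilon)$ the supremum of the
values tolerated by $\epsilon$-methods, with $\delta_*(\epsilon)=0$ if no positive
value is tolerated.

\subsection{The algorithm and its sensitivity}

We return to $\calV=L^r$ with $1<r<\infty$. Let $T_{f,p}(x,s)$ be the Taylor
polynomial of degree $p$ of $f$ at $x$. Because the H\"older constant is known, we
may fix the regularization parameter in the algorithm of \cite{GJT21} and use the
model
\[
m_k(s)=T_{f,p}(x_k,s)+2\|s\|^\nu .
\]
If $\|s\|\ge1$, then $m_k(s)-m_k(0)\ge2\|s\|^\nu-(e-1)\|s\|^p>0$. The gradient of
$\|\cdot\|^\nu$ is H\"older on bounded sets with exponent $b=\min[r,2,\nu]-1$
\cite[Lemma~3.3]{GJT21}. Hence $m_k/\kappa_m$ satisfies {\bf AS.1} for a constant
$\kappa_m\ge1$ depending only on $p$, $\beta$ and $r$.

\algo{a:ar}{Stabilized $p$-th order regularization in $L^r$}{
\begin{description}
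\item[Step 0: Initialization.] Draw $\tau$ uniformly in $[\frac12,1]$. Set $x_0=0$
and $k=0$.
\item[Step 1: Termination test.] If $\|\nabla f(x_k)\|\le\tau\epsilon$, return $x_k$.
\item[Step 2: Step calculation.] Obtain $s_k$ by applying Algorithm~\ref{a:gd} to
$m_k/\kappa_m$, with $\eta=\epsilon/(4\kappa_m)$ and a new independent threshold.
\item[Step 3: Next iterate.] Set $x_{k+1}=x_k+s_k$, replace $k$ by $k+1$ and go to
Step~1.
\end{description}}

\lthm{t:ar}{Let $\calV=L^r$ with $1<r<\infty$, and let $\epsilon\in(0,\frac12]$. For
every $f\in\calF$, Algorithm~\ref{a:ar} returns a point $\calA(f)$ with
$\|\nabla f(\calA(f))\|\le\epsilon$ after at most $CN_\epsilon$ evaluations. If
$f,\tilde f\in\calF$ and $\nc{f-\tilde f}\le\delta\le1$, then
\[
\E\|\calA(f)-\calA(\tilde f)\|\le\exp(\epsilon^{-C})\,\delta^{\,\exp(-CN_\epsilon)} .
\]}

\begin{proof}
By {\bf AS.2}, the errors of the Taylor polynomial and of its gradient are at most
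$\|s\|^\nu$ and $\|s\|^{\nu-1}$. Theorem~\ref{t:gd} then gives $\|s_k\|\le1$,
\[
f(x_{k+1})\le f(x_k)-\|s_k\|^\nu\quad\mbox{and}\quad
\|\nabla f(x_{k+1})\|\le\tfrac14\epsilon+(1+2\nu)\|s_k\|^{\nu-1}.
\]
Each iteration with $\|\nabla f(x_{k+1})\|>\epsilon/2$ thus decreases $f$ by at least
$c/N_\epsilon$. By {\bf AS.3}, termination occurs within
$n=\lceil CN_\epsilon\rceil$ iterations.

Now run both recurrences for $n$ iterations, ignoring Step~1, and set
$e_k=\delta+\E\|x_k-\tilde x_k\|$, so that $e_k\le2n+1$. All derivatives of $f$ of
orders $1$ to $p$ are $\beta$-H\"older with constant $2$. The gradients of the two
models therefore differ on $\calB_1$ by at most
$C(\delta+\|x_k-\tilde x_k\|)^\beta$. We apply Theorem~\ref{t:gd} conditionally on the
past and use Jensen's inequality to obtain
\[
e_{k+1}\le A_\epsilon\,e_k^{a\beta},\qquad A_\epsilon=\exp(\epsilon^{-C}).
\]
Since $a\beta\le\frac12$, induction gives $e_k\le A_\epsilon^2\delta^{(a\beta)^k}$.
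By \eqref{threshold}, the two runs stop at different indices with probability at most
$C\epsilon^{-1}\sum_{k\le n}e_k^\beta$, and their outputs then differ by at most $2n$.
The expected distance is thus at most $\exp(\epsilon^{-C})\delta^{(a\beta)^{n+1}}$.
\end{proof}

Before showing that this very weak continuity is in general the best possible, we
record two situations in which more can be achieved. The first is the usual error
propagation argument for gradient descent.

\lthm{t:single}{Let $\calV=L^r$ with $1<r<\infty$, and let $\epsilon\in(0,\frac12]$.
\begin{itemize}
\item[(i)] If $r\le2\le\nu$, then $\delta_*(\epsilon)\ge\exp(-C\epsilon^{-2})$.
\item[(ii)] For all $r$ and $\nu$, there is a randomized rule using the whole of
$f\in\calF$ which always returns a point with $\|\nabla f\|\le\epsilon$ and satisfies
\eqref{tolerates} with $\delta=\exp(-\epsilon^{-C})$.
\end{itemize}}

\begin{proof}
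(i) Here $\nabla f$ is $1$-Lipschitz, and the gradient $J_2$ of $\frac12\|\cdot\|^2$
on $L^{r'}$ is Lipschitz because $r'\ge2$. Iterate
$x_{k+1}=x_k-J_2(\nabla f(x_k))$ with the termination test of Algorithm~\ref{a:ar}.
Each step has norm at most one and decreases $f$ by at least
$\frac12\|\nabla f(x_k)\|^2$, so there are at most $8\epsilon^{-2}$ steps. Two runs
satisfy $\|x_k-\tilde x_k\|\le C^k\delta$, and \eqref{threshold} concludes the proof.

(ii) Let $R=5/\epsilon$ and $\phi(s)=f(Rs)+2\|s\|^2$. Then $\phi/(CR^2)$ satisfies
{\bf AS.1} with $b=\min[r,2,\nu]-1$. With $\eta=1/(CR^2)$, Algorithm~\ref{a:gd}
returns $s\in\calB_1$ such that $\|\nabla\phi(s)\|\le1$. Thus
$R\|\nabla f(Rs)\|\le5$, and we output $Rs$. By Theorem~\ref{t:gd}, the expected
distance between two outputs is at most $\exp(\epsilon^{-C})\delta^a$.
\end{proof}

\section{A lower bound on the sensitivity of all methods}\label{s:low}

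Let $L^r_n$ be $\R^n$ with the norm $\|x\|_r=(\frac1n\sum_j|x_j|^r)^{1/r}$ and the
pairing $\frac1n\sum_jg_jx_j$. In this section, $r\in[2,\infty)$ satisfies $r>\nu$,
and $\calV$ is any Banach space with the following property.

\medskip\noindent
{\bf AS.4} For every $n$, there is a linear map $\Pi:\calV\to L^r_n$ such that
$\|\Pi\|\le1$ and $\|\Pi^*g\|\ge\frac12\|g\|_{r'}$ for all $g$.

\medskip
Equivalently, $\calV'$ contains $2$-isomorphic copies of all the spaces
$\ell_{r'}^n$. This is clearly true for an infinite-dimensional $L^r$. By Dvoretzky's
theorem \cite{MS86}, it is true with $r=2$ for every infinite-dimensional $\calV$.

The idea of the proof is as follows. Two runs explore two copies of the same
chain-like function, in which the $i$-th variables are linear forms that differ on a
fraction $\mu_i$ of the coordinates. Neither run can locate these coordinates. When
it activates variable $i-1$, a run therefore leaves on them a mark of norm about
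$\mu_{i-1}^{1/r}$, which tells which copy it is exploring. A functional of class
$C^\nu$ can react to this mark by an amount $\mu_{i-1}^{\nu/r}$, and this is much
larger than $\mu_{i-1}$. A single functional can thus show a different $i$-th variable
to each run, with $\mu_i$ a fractional power of $\mu_{i-1}$. Only the first link has
to be perturbed.

\subsection{Two chain functions}

Let $T=2K$ with $K\ge8$ an integer. We fix smooth nondecreasing functions
$\Psi,\Phi\ge0$ such that $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$,
$\Phi'=1$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$. We then set
\[
H(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b).
\]
Both partial derivatives of $H$ are nonpositive, and $\partial_bH=-1$ if $|a|\ge1$
and $|b|\le2$. Moreover, $H=0$ if $|a|\le\frac12$, and $H$ is constant in each
argument on $[3,\infty)$ and on $(-\infty,-3]$.

We define a function $h$ of $(t,u)\in\R\times\R^T$, with the convention $u_0=1$.
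If $\nu\ge2$, we use a variant of the chain of Carmon, Duchi, Hinder and Sidford
\cite{CDHS20}, namely
\begin{equation}\label{chain1}
h(t,u)=\sum_{i=1}^TH(u_{i-1},u_i).
\end{equation}
If $\nu<2$, the H\"older constant of the gradient of \eqref{chain1} grows with $T$.
We then use $t$ as a clock which selects a few links at a time, and penalize the
clock for running ahead of $u$. Let
\[
q(a)=(a-1)_+^2,\quad D_i=\sum_{j=i}^Tq(u_j),\quad\bar D=\sum_{j=1}^Tq(-u_j),\quad
w(s)=\big(1+(s-2)_+^2\big)^{1/\nu}.
\]
Define $\sigma$ by $\sigma(0)=0$ and $\sigma'(s)=(1-|s-1|)_+$. Define $V$ by
$V(0)=0$, with $V'=-\frac12$ on $(-\infty,T-1]$, $V'=\frac12$ on $[T,\infty)$ and $V'$
affine in between. Let $\omega\ge0$ be smooth, equal to one on $[0,1]$ and supported
in $[-1,2]$. Writing $s_i=t-i$ and $w_i=w(s_i)$, we set, for $\nu<2$,
\begin{equation}\label{chain2}
h(t,u)=V(t)+\sum_{i=1}^T\sigma(s_i)\Big(1-\frac{D_i}{w_i}\Big)_+^2+\sqrt{1+\bar D}
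+\lambda_0\sum_{i=1}^T\omega(s_i)H(u_{i-1},u_i).
\end{equation}
Here $\lambda_0>0$ is an absolute constant, so small that the derivative of the last
term with respect to $t$ is at most $\frac1{16}$ in absolute value.

\llem{l:chain}{There are $c_0,c_1\in(0,1)$, depending only on $\nu$, such that
\[
|\nabla h(t,u)|\le c_0\quad\mbox{implies}\quad
\Big(\sum_{i>K}u_i^2\Big)^{1/2}\ge c_1T^{1/\nu}.
\]
In addition, $\langle\nabla h(t,u),(t,u)\rangle$ is bounded below on $\R\times\R^T$.}

\begin{proof}
Consider first \eqref{chain1}. If $i$ is the first index with $|u_i|<1$, then
$\partial h/\partial u_i\le-1$. Hence $|\nabla h|<1$ forces $|u_i|\ge1$ for all $i$,
and $\sqrt K\ge\frac12T^{1/\nu}$. The second statement holds because
$\partial h/\partial u_i$ is bounded and vanishes for $|u_i|\ge3$.

Consider now \eqref{chain2}, and let $P$ denote its second term. Each of the last
three terms is nonincreasing in every $u_i$. If $|\nabla h|\le c_0$, the $u$-gradient
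of each of them thus has norm at most $c_0$. For the third term, this norm is
$(\bar D/(1+\bar D))^{1/2}$. Taking $c_0<\frac12$ gives $\bar D<1$, so that $u_i>-2$
for all $i$. Next,
\[
-\nabla_uP=\sum_ia_i\nabla D_i,\qquad
a_i=\frac{2\sigma(s_i)}{w_i}\Big(1-\frac{D_i}{w_i}\Big)_+,\qquad
\langle\nabla D_i,\nabla D_l\rangle=4\min[D_i,D_l].
\]
Let $S\ge2$. If $s_i\le S$ and $a_i\ne0$, then $D_i\le w_i\le S^{2/\nu}$. For two such
indices, $\min[D_i,D_l]\ge D_iD_lS^{-2/\nu}$. Expanding $|\nabla_uP|^2\le c_0^2$, we
deduce that
\begin{equation}\label{block}
\sum_{i:\,s_i\le S}a_iD_i\le c_0S^{1/\nu}\qquad(S\ge2).
\end{equation}
We also have
\[
\partial_tP=\Sigma+\sum_ia_iD_i\frac{w'(s_i)}{w_i},\qquad
\Sigma\eqdef\sum_i\sigma'(s_i)(1-D_i)_+^2 .
\]
The ratio $w'(s)/w(s)$ vanishes for $s\le2$ and lies in $[0,C/s]$ otherwise. Applying
\eqref{block} on dyadic ranges of $s_i$, we see that
$0\le\partial_tP-\Sigma\le Cc_0\sum_{k\ge0}2^{k(1/\nu-1)}\le Cc_0$. For small $c_0$, it
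follows that $|V'(t)+\Sigma|\le\frac18$. In particular, $t<T$ and $\Sigma\le\frac58$.

Let $j=\lfloor t\rfloor-1$. Then $\Sigma$ is a convex combination of $(1-D_j)_+^2$ and
$(1-D_{j+1})_+^2$, terms with nonpositive index being read as zero. The first of these
numbers does not exceed the second. Suppose that $t\le T-1$. Then $\Sigma\ge\frac38$,
so $j\ge0$, $D_{j+1}<1$ and $|u_{j+1}|<2$. If $u_j\ge1$, we get
$\partial h/\partial u_{j+1}\le-\lambda_0$, which is impossible for $c_0<\lambda_0$. If
$u_j<1$, then $j\ge1$ and $D_j=D_{j+1}$, so that $(1-D_j)^2=\Sigma$ and
$D_j\in[\frac15,\frac25]$. As $\sigma(s_j)\ge\frac12$, this gives
$a_jD_j\ge\frac4{25}$, which contradicts \eqref{block} for small $c_0$. Hence
$T-1<t<T$ and $j=T-2$. Moreover $(1-D_j)_+^2\le\frac58$, so that
$D_j\ge\frac15=\frac15w_j$.

We claim that $D_i\ge\frac15w_i$ for all $1\le i\le j$. Otherwise, let $i<j$ be the
largest index at which this fails. Then $s_i\ge2$ and
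$D_i\ge D_{i+1}\ge\frac15w_{i+1}\ge cw_i$. By the bound on $w'/w$, at least $cs_i$
indices $l\in\{i,\ldots,j\}$ satisfy $w_l\ge\frac12w_i$. For these, $D_l\le D_i$ gives
$c\le D_l/w_l\le\frac25$, and hence $a_lD_l\ge c$. Thus \eqref{block} yields
$cs_i\le c_0s_i^{1/\nu}$, which is false for small $c_0$. This proves the claim, and
therefore
\[
\sum_{i>K}u_i^2\ge D_{K+1}\ge\tfrac15(K-4)^{2/\nu}\ge\tfrac15(T/4)^{2/\nu}.
\]

It remains to bound $\langle\nabla h,(t,u)\rangle$ at an arbitrary point. We have
$tV'(t)\ge-T$, $t\,\partial_tP\ge0$ and $\langle\nabla\bar D,u\rangle\ge0$. The
contribution of the last term of \eqref{chain2} is bounded. So is
$\langle\nabla_uP,u\rangle$, because
$0\le\langle\nabla D_i,u\rangle\le2D_i+2\sqrt{TD_i}$, while $a_i\le2/w_i$ and $a_i=0$
for $D_i\ge w_i$.
\end{proof}

\subsection{Gluing two copies of a chain}

Let $\theta=\sqrt{r/\nu}>1$, and define
\begin{equation}\label{mu}
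\mu_i=2^{-\theta^{K-i}}\;\;(1\le i\le K),\qquad\mu_i=\tfrac12\;\;(K<i\le T),\qquad
\delta_0=\mu_1^{1-1/\theta}.
\end{equation}
We now build two almost identical functions of $(t,y,z)\in\R\times\R^T\times\R^T$
which reproduce $h(t,y+z)$ and $h(t,y-z)$, respectively, on the open sets
\[
\calW^\pm=\Big\{(t,y,z)\;\Big|\;\Big|\pm\frac{z_i}{\mu_i}-(y_i\pm z_i)\Big|<\frac1T
\;\mbox{ for }1\le i\le T\Big\}.
\]
We use three fixed smooth functions of one variable, each constant near $+\infty$ and
near $-\infty$:
\begin{itemize}
\item $\pi$ is odd, nondecreasing and equal to the identity on $[-4,4]$;
\item $\varsigma$ is odd, nondecreasing and equal to one on $[\frac1{16},\infty)$;
\item $\vartheta$ is even, compactly supported, takes values in $[0,5]$ and is equal to
the identity on $[\frac12,4]$.
\end{itemize}
Set $\hat z_i=\mu_i\pi(z_i/\mu_i)$ and $\zeta_i=\varsigma(y_i)\varsigma(z_i/\mu_i)$.
The quantity $\zeta_i$ reads the mark mentioned above. Define
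\[
H_1=H(1,y_1+\hat z_1),\qquad
H_i=H(y_{i-1}+\zeta_{i-1}\hat z_{i-1},\;y_i+\zeta_{i-1}\hat z_i)\quad(i\ge2).
\]
For real $a$ and $b$, define also
\[
q_i(a,b)=q\Big(a+\mu_i\,a\,\vartheta\Big(\frac b{\mu_ia}\Big)\Big)\;\mbox{ if }a>0,
\qquad q_i(a,b)=0\;\mbox{ if }a\le0,
\]
and note that $q_i(a,b)=0$ whenever $a\le\frac14$. Let $F^+(t,y,z)$ be obtained from
\eqref{chain1} or \eqref{chain2} by the substitutions
\[
H(u_{i-1},u_i)\to H_i,\qquad q(u_i)\to q_i(y_i,z_i),\qquad q(-u_i)\to q_i(-y_i,-z_i),
\]
and let $F^-(t,y,z)=F^+(t,y,-z)$. All ingredients except $H_1$ are unchanged when $z$
is replaced by $-z$. Hence $F^+$ and $F^-$ differ only in their first link.

\llem{l:glue}{$F^\pm(t,y,z)=h(t,y\pm z)$ for all $(t,y,z)\in\calW^\pm$.}

\begin{proof}
It suffices to consider $\calW^+$. With $u=y+z$, we then have
\[
z_i=\mu_i(u_i+e_i),\qquad y_i=(1-\mu_i)u_i-\mu_ie_i,\qquad|e_i|<\tfrac1{16}.
\]
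If $|z_i/\mu_i|\le4$, then $y_i+\hat z_i=u_i$. If $z_i/\mu_i>4$, then $u_i>3$ and
$y_i+\hat z_i\ge3(1-\mu_i)-\frac1{16}\mu_i+4\mu_i\ge3$. The case $z_i/\mu_i<-4$ is
symmetric. Thus $y_i+\hat z_i$ and $u_i$ are always interchangeable as arguments of
$H$, which settles the case of $H_1$.

Let $i\ge2$. If $|u_{i-1}|\le\frac14$, then $|y_{i-1}|+|\hat z_{i-1}|<\frac12$, and both
$H_i$ and $H(u_{i-1},u_i)$ vanish. Otherwise, $y_{i-1}$ and $z_{i-1}/\mu_{i-1}$ have
the sign of $u_{i-1}$ and exceed $\frac1{16}$ in absolute value. Then $\zeta_{i-1}=1$,
and again $H_i=H(u_{i-1},u_i)$.

If $u_i\le\frac14$, then $y_i\le\frac14$ and $q_i(y_i,z_i)=0=q(u_i)$. If
$u_i>\frac14$, then $y_i\in[\frac38u_i,u_i]$ and
$z_i/\mu_i\in[\frac34u_i,\frac54u_i]$. Hence $z_i/(\mu_iy_i)\in[\frac12,4]$ and
$q_i(y_i,z_i)=q(u_i)$. The same argument applies to $(-y_i,-z_i)$.
\end{proof}

The next lemma is where the condition $\nu<r$ is essential.

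\llem{l:smooth}{Suppose that $t$, $y_i$ and $z_i$ are linear forms on a normed space
such that, for all $x$ and $i$,
\begin{equation}\label{forms}
t(x)^2+\sum_{j=1}^T\Big(y_j(x)^2+\frac{z_j(x)^2}{\mu_j}\Big)\le2\|x\|^2,\qquad
|z_i(x)|\le2\mu_i^{1-1/r}\|x\| .
\end{equation}
Then, as functionals of $x$, and for $1\le j\le p$,
\[
|F^\pm(0)|\le CT,\quad F^\pm\ge-CT,\quad\|\nabla^jF^\pm\|\le CT^{1-j/\nu},\quad
[F^\pm]_\nu\le C,
\]
and $\nc{F^+-F^-}\le C\delta_0$. For $r\ge4\nu$, $C$ can be chosen independently
of $r$.}

\begin{proof}
Write $H_i=H(y_{i-1},y_i)+E_i$, with $y_0=1$. For $i\ge2$, the integral form of the
mean value theorem and $\mu_{i-1}\le\mu_i$ show that $E_i/\mu_i$ is a smooth function
of
\[
(y_{i-1},\;y_i,\;z_{i-1}/\mu_{i-1},\;z_i/\mu_i)
\]
whose derivatives of orders $0$ to $p+1$ are bounded by a constant depending only on
$p$. By \eqref{forms}, these four forms have norm at most $2\mu_{i-1}^{-1/r}$. Hence
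$\|\nabla^jE_i\|\le C\mu_i\mu_{i-1}^{-j/r}$ for $j\le p+1$, and interpolation between
the orders $p$ and $p+1$ gives
\[
\nc{E_i}\le C\mu_i\mu_{i-1}^{-\nu/r}.
\]
For $2\le i\le K$, we have $\mu_{i-1}=\mu_i^\theta$ and the right-hand side equals
$C\mu_i^{1-1/\theta}$. Similarly, $\nc{E_1}\le C\mu_1^{1-\nu/r}\le C\delta_0$, which
proves the bound on $F^+-F^-$. We also obtain $\nc{H_i}\le C$ for all $i$, and
\begin{equation}\label{series}
\sum_{i\le K}\nc{E_i}\le C\sum_{k\ge0}2^{-(1-1/\theta)\theta^k}\le C .
\end{equation}
This series is the only source of dependence of the constants on $r$, and it
decreases with $\theta$. The bounds on $F^\pm(0)$ and $\inf F^\pm$ are immediate. By
symmetry, it remains to bound the derivatives of $F^+$.

Let $\nu\ge2$. Then $F^+-\sum_{i\le K}E_i$ is a sum of $T$ smooth functions of
$(y_{i-1},y_i,z_{i-1},z_i)$ with uniformly bounded derivatives, and each variable
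occurs in at most two of them. By the Cauchy--Schwarz inequality and \eqref{forms},
its gradient is bounded by $C\sqrt T\le CT^{1-1/\nu}$, and its derivatives of orders
$2$ to $p+1$ are bounded by $C$. As $\beta=1$ when $p=1$, the conclusion follows from
\eqref{series}.

Let $\nu<2$. The function $V$ has a bounded Lipschitz derivative. At most three terms
of the last sum in \eqref{chain2} contribute at any point, so this sum has
$C^\nu$ norm at most $C$ after substitution. For the two other terms, \eqref{forms}
allows us to work in the Euclidean variables $(t,y_i,z_i/\sqrt{\mu_i})$. In these
variables, and for $y_i>0$, the argument of $q$ in $q_i(y_i,z_i)$ is at most
$\frac72y_i$, its gradient is bounded by $C$ and its Hessian by $C/y_i$. Thus $q_i$ has
a $C$-Lipschitz gradient. The same holds for the substituted sums $D_i$ and $\bar D$,
which are separable. Being nonnegative, they satisfy $|\nabla D_i|\le C\sqrt{D_i}$ and
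$|\nabla\bar D|\le C\sqrt{\bar D}$. In particular, $\sqrt{1+\bar D}$ has a bounded
Lipschitz gradient.

Finally, the term $P_i=\sigma(s_i)(1-D_i/w_i)_+^2$ vanishes unless $s_i>0$ and
$D_i<w_i$. For $s_i\ge0$, its gradient is therefore bounded by $C(1+s_i)^{-1/\nu}$ and
has local Lipschitz constant at most $C(1+s_i)^{-2/\nu}$. By summation, the gradient
of $P=\sum_iP_i$ is bounded by $CT^{1-1/\nu}$ and is $C$-Lipschitz. This gives the
H\"older bound at distances at most one. For two points at distance $\rho>1$, we use
the bound on $\nabla P_i$ if $s_i\le\rho^\nu$ at one of the points, in which case
$s_i\le2\rho^\nu$ at both. We use the Lipschitz bound for the other indices. The two
gradients of $P$ then differ by at most
\[
C\sum_{0\le k\le2\rho^\nu}(1+k)^{-1/\nu}+C\rho\sum_{k\ge\rho^\nu}k^{-2/\nu}
\le C\rho^{\nu-1},
\]
as required.
\end{proof}

\subsection{The main result}

\lthm{t:low}{Suppose that {\bf AS.4} holds for some $r\in[2,\infty)$ with $r>\nu$.
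There are $c,\epsilon_0>0$ with the following property. For every
$\epsilon\le\epsilon_0$ and every $\epsilon$-method $\calA$, there exist
$f,\tilde f\in\calF$ such that
\[
\nc{f-\tilde f}\le2^{-(1-1/\theta)\,\theta^{\,cN_\epsilon}}\quad\mbox{and}\quad
\Pr\big[\|\calA(f)-\calA(\tilde f)\|\ge5\big]\ge\tfrac14,
\]
where $\theta=\sqrt{r/\nu}$. The constants $c$ and $\epsilon_0$ depend only on $\nu$
and $r$, and only on $\nu$ if $r\ge4\nu$.}

\begin{proof}
Let $\kappa=1/(40C)$, where $C\ge1$ is the constant of Lemma~\ref{l:smooth}. Let $T=2K$
be the largest even integer such that
\begin{equation}\label{choiceT}
10\,\epsilon\,T\ell\le\kappa c_0,\qquad\mbox{where}\quad\ell=20\,c_1^{-1}T^{-1/\nu}.
\end{equation}
For small $\epsilon$, we have $K\ge8$, $K-1\ge cN_\epsilon$, $c_1T^{1/\nu}\ge2$ and
$\epsilon<\frac18$. Below, we choose a radius $R$ independently of $n$, and then take
$n$ large.

\smallskip\noindent
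\emph{Random linear forms.} For $1\le j\le n$, draw independent uniform signs $U_{ij}$
($0\le i\le T$) and independent Bernoulli variables $S_{ij}$ of mean $\mu_i$
($1\le i\le T$), the two families being independent of each other and of the seed.
For $x\in L^r_n$, set
\[
t(x)=\frac1n\sum_jU_{0j}x_j,\quad y_i(x)=\frac1n\sum_j(1-S_{ij})U_{ij}x_j,\quad
z_i(x)=\frac1n\sum_jS_{ij}U_{ij}x_j .
\]
The form $y_i\pm z_i$ has coefficients $U^\pm_{ij}=(1-S_{ij}\pm S_{ij})U_{ij}$, and we
put $U^\pm_{0j}=U_{0j}$. Given $S$, each of $U^+$ and $U^-$ is a uniform sign matrix.
Hence each of them, taken separately, is independent of $S$.

Let $\calG$ be the event that \eqref{forms} holds on $L^r_n$ and that, for both signs,
\begin{equation}\label{khin}
\Big\|\sum_{i=0}^Tg_iU_i^\pm\Big\|_{r'}\ge\tfrac12|g|\qquad(g\in\R^{T+1}).
\end{equation}
We apply the law of large numbers as $n\to\infty$. The Gram matrix in $L^2_n$ of the
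forms $t$, $y_i$ and $z_i/\sqrt{\mu_i}$ tends to a diagonal matrix with entries at most
one, and $\|x\|_2\le\|x\|_r$. The norm of $z_i$ on $L^r_n$ tends to $\mu_i^{1-1/r}$. The
empirical distribution of the columns of $U^\pm$ tends to the uniform distribution on
sign vectors, for which Khintchine's inequality bounds the $L^1$ norm in \eqref{khin}
below by $|g|/\sqrt3$. Therefore $\Pr[\calG]\to1$.

\smallskip\noindent
\emph{The functionals.} Define
\[
\varphi^\pm(x)=\frac\kappa TF^\pm(x/\ell),\qquad
\bar\varphi^\pm(x)=\frac\kappa T\,h\big(t(x/\ell),(y\pm z)(x/\ell)\big).
\]
On $\calG$, Lemma~\ref{l:smooth} shows that $|\varphi^\pm(0)|$, $-\inf\varphi^\pm$,
$[\varphi^\pm]_\nu$ and $\|\nabla^j\varphi^\pm\|$ ($1\le j\le p$) are at most
$\frac1{40}$, and that $\nc{\varphi^+-\varphi^-}\le\delta_0/40$.

We next make distant evaluations useless. Let $\chi:\R\to[0,1]$ be smooth, equal to one
on $(-\infty,2]$ and to zero on $[3,\infty)$, with $|\chi'|\le2$. Let $\psi$ be smooth and
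zero on $(-\infty,1]$, with $0\le\psi'\le1$ and $\psi'=1$ on $[2,\infty)$. For $R\ge1$,
set
\begin{equation}\label{cut}
f^\pm(x)=\chi(\|x\|_r/R)\,\varphi^\pm(x)+\tfrac12R\,\psi(\|x\|_r/R),
\end{equation}
and define $\bar f^\pm$ from $\bar\varphi^\pm$ in the same way. Note that $\bar f^\pm$
depends only on $U^\pm$.

The $p$-th derivative of $a\mapsto|a|^r$ varies by at most
$C(|a|+|a'|)^{r-\nu}|a-a'|^\beta$ between $a$ and $a'$. By H\"older's inequality,
$\|\cdot\|_r^r$ is thus of class $C^\nu$ on bounded sets, uniformly in $n$ (see also
\cite{BF66}). By homogeneity of the norm, the derivatives of orders $1$ to $p$ of
$\chi(\|\cdot\|_r)$ and $\psi(\|\cdot\|_r)$ are then bounded and $\beta$-H\"older,
uniformly in $n$.

On $\calG$, we have $|\varphi^\pm(x)|\le(1+\|x\|_r)/40$. The gradient of the first
term of \eqref{cut} thus has norm at most $\frac9{40}<\frac14$, and that of the second
has norm $\frac12\psi'(\|x\|_r/R)$. By Leibniz's rule, passing from $\varphi^\pm$ to
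$f^\pm$ increases the bounds on the derivatives of orders $2$ to $p$ and on
$[\,\cdot\,]_\nu$ by $\calO(R^{-\beta})$. Hence, for $R$ large independently of $n$, and
with $\Pi$ given by {\bf AS.4},
\begin{equation}\label{inclass}
f^\pm\circ\Pi\in\calF\quad\mbox{and}\quad\nc{f^+\circ\Pi-f^-\circ\Pi}\le\delta_0
\qquad\mbox{on }\calG .
\end{equation}
By the last statement of Lemma~\ref{l:chain}, we may also take $R$ so large that
\begin{equation}\label{radial}
\langle\nabla\bar\varphi^\pm(x),x\rangle\ge-\epsilon R\qquad\mbox{for all }x .
\end{equation}

\smallskip\noindent
\emph{The method does not see the gluing.} Fix a sign. Call $x$ \emph{typical} if
$\|x\|_r>3R$ or $(t,y,z)(x/\ell)\in\calW^\pm$. By Lemma~\ref{l:glue}, $f^\pm$ and
$\bar f^\pm$ coincide near every typical point. Run $\calA$ on $\bar f^\pm\circ\Pi$, and
consider the images under $\Pi$ of its $Q$ evaluation points and of its output. They
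depend only on the seed and on $U^\pm$, and are therefore independent of $S$. For one
such image $x$ with $\|x\|_r\le3R$,
\[
\Big(\pm\frac{z_i}{\mu_i}-(y_i\pm z_i)\Big)(x/\ell)
=\frac1{n\ell}\sum_j\Big(\frac{S_{ij}}{\mu_i}-1\Big)U_{ij}^\pm x_j
\]
has conditional mean zero and conditional variance at most $9R^2/(n\mu_1\ell^2)$. By
Chebyshev's inequality, the probability that some image is not typical, for one of the
two signs, is at most
\[
\frac{18\,(Q+1)\,T^3R^2}{n\,\mu_1\ell^2}.
\]
We choose $n$ so that this number and $1-\Pr[\calG]$ are both at most $\frac1{24}$.
When all images are typical, induction on the evaluations shows that the runs on
$f^\pm\circ\Pi$ and on $\bar f^\pm\circ\Pi$ are identical.

For each realization of $(U,S)$ in $\calG$, \eqref{inclass} ensures that $\calA$
succeeds on both $f^+\circ\Pi$ and $f^-\circ\Pi$ with probability at least $\frac13$.
With overall probability at least $\frac14$, therefore, $\calG$ holds and both points
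$x^\pm=\Pi\calA(f^\pm\circ\Pi)$ are typical for their own sign and satisfy
$\|\nabla f^\pm(x^\pm)\|_{r'}\le2\epsilon$. We fix a realization in $\calG$ for which
this has probability at least $\frac14$ over the seed, and consider such a seed.

\smallskip\noindent
\emph{The outputs are far apart.} If $\|x\|_r\ge2R$, then
$\|\nabla f^\pm(x)\|_{r'}\ge\frac14>2\epsilon$. Hence $\|x^\pm\|_r<2R$, and
$f^\pm=\bar\varphi^\pm+\frac12R\psi(\|\cdot\|_r/R)$ near $x^\pm$. If $\|x^\pm\|_r>R$,
differentiating in the direction $x^\pm/\|x^\pm\|_r$ and using \eqref{radial} gives
$\frac12\psi'(\|x^\pm\|_r/R)\le3\epsilon$. Otherwise, this quantity is zero. In both
cases, $\|\nabla\bar\varphi^\pm(x^\pm)\|_{r'}\le5\epsilon$. By \eqref{khin} and
\eqref{choiceT}, the corresponding gradient of $h$ has norm at most
$10\epsilon T\ell/\kappa\le c_0$.

Consider the linear map $Z(x)=\big((y_i-z_i)(x/\ell)\big)_{i>K}$. By \eqref{forms},
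$|Z(x)|\le2\|x\|_r/\ell$. Lemma~\ref{l:chain} gives $|Z(x^-)|\ge c_1T^{1/\nu}$. On the
other hand, $\mu_i=\frac12$ for $i>K$, so the inequalities defining $\calW^+$ read
$|y_i-z_i|<1/T$ for these indices. Thus $|Z(x^+)|\le1$, and
\[
\|x^+-x^-\|_r\ge\tfrac12\ell\,(c_1T^{1/\nu}-1)\ge\tfrac14\ell\,c_1T^{1/\nu}=5 .
\]
Since $\|\Pi\|\le1$, the theorem follows from \eqref{mu} and \eqref{inclass}, with
$f=f^+\circ\Pi$ and $\tilde f=f^-\circ\Pi$. The constants $c$ and $\epsilon_0$ depend on
$r$ only through $\kappa$.
\end{proof}

We may now combine the upper and lower bounds.

\lthm{t:main}{Let $\calV$ be an infinite-dimensional Banach space, and let $\epsilon$ be
sufficiently small.
\begin{itemize}
\item[(i)] If $\calV=L^r$ with $1<r<\infty$ and $p+\beta<\max[r,2]$, then
\[
c\,\epsilon^{-\frac{p+\beta}{p+\beta-1}}\le\log\log\frac1{\delta_*(\epsilon)}
\le C\,\epsilon^{-\frac{p+\beta}{p+\beta-1}} .
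\]
\item[(ii)] If $p+\beta<2$, the first of these inequalities holds for every $\calV$.
\item[(iii)] If $\calV$ is $L^1$, $L^\infty$ or $C[0,1]$, then $\delta_*(\epsilon)=0$,
whatever the fixed values of $p$ and $\beta$.
\end{itemize}}

\begin{proof}
The pair of Theorem~\ref{t:low} has outputs at expected distance at least $\frac54$,
which violates \eqref{tolerates}. If $\nu<2$, we apply that theorem with exponent $2$,
and obtain (ii). If $2\le\nu<r$, we apply it with exponent $r$. This proves the first
inequality of (i). By Theorem~\ref{t:ar}, Algorithm~\ref{a:ar} tolerates $\delta$ as
soon as $\log(1/\delta)\ge\epsilon^{-C}\exp(CN_\epsilon)$, which proves the second.

The duals of the spaces in (iii) contain every $\ell_1^m$ isometrically. For
$1<r'\le2$, each $\ell_{r'}^n$ is $2$-isomorphic to a subspace of some $\ell_1^m$
\cite{MS86}. Hence {\bf AS.4} holds for all $r\ge2$, and we let $r\to\infty$ in
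Theorem~\ref{t:low} with $\epsilon$ fixed.
\end{proof}

\section{Discussion}\label{s:disc}

The two parts of mesh independence behave very differently. The evaluation bound
$\calO(N_\epsilon)$ of \cite{GJT21} holds in every $L^r$ with $1<r<\infty$. When
$p+\beta<\max[r,2]$, however, a reproducible answer requires
$\exp(\Theta(N_\epsilon))$ correct digits in the worst case, and additional evaluations
do not help as long as their number is independent of the dimension. In a Hilbert
space, this happens as soon as the gradient is H\"older rather than Lipschitz
continuous. For $p=\beta=1$, it happens in the $2$ smooth spaces $L^r$ with $r>2$, but
not in the less smooth spaces with $1<r<2$.

These are worst-case statements. The dimension $n$ used in Theorem~\ref{t:low} grows
with $Q$ and with $1/\delta_0$, and a particular family of discretized problems may well
be better behaved. Algorithm~\ref{a:ar} is economical in evaluations only: it assumes
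known bounds on the derivatives, and we have not bounded the cost of applying the
operator $\calR$.

We have not determined $\delta_*(\epsilon)$ when $2<r\le p+\beta$. Theorem~\ref{t:ar}
still applies there, but the gluing of Section~\ref{s:low} no longer gains a power at
each link. The borderline case $r=p+\beta$ is of particular interest, because
$L^{p+\beta}$ is the natural space for integral functionals whose integrand has a
$\beta$-H\"older $p$-th derivative.

\end{document}
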